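\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\PP}{{\sf P}}
\newcommand{\E}{{\sf E}}
\newcommand{\bj}{{\bf j}}

\title{Probabilistic behavior of hash tables\\ with dependent keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hong, Birget and Man proved a deviation bound for the empirical collision
probability of a hash function, and Sk\'orski sharpened it. Both results
require independent keys. We extend them to keys generated by a stationary
Markov chain, at every load factor. The cost of dependence is the relaxation
time of the chain; neither the mixing time nor the size of the key space
appears. The gaussian term of our bound has the best possible constant. Once
the relaxation time is at least 2, the whole bound is optimal up to absolute
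constants, for every distribution in which no slot has probability above
$1/2$. As an application we bound the average search time in hashing with
chaining.
\end{abstract}

\section{Introduction}

A hash function $h: U \to \{1,\ldots,n\}$ sends each {\it key} of a finite set
$U$ to one of $n$ {\it slots}. Let $q$ be a positive probability distribution
on $U$, and let $p_i = q(h^{-1}(i))$. Two independent keys land in the same
slot with probability
$$\theta = \sum_{i=1}^n p_i^2 = \|p\|^2 \ \geq \ \frac1n ,$$
the {\it collision probability} of $h$. Here $\|\cdot\|$ is the euclidean norm,
which we also use for matrices and higher arrays. We put
$$p_* = \max_i p_i, \qquad \sigma^2 = \sum_i p_i^3 - \theta^2 .$$
For a random variable $X$ we write $\|X\|_r = (\E|X|^r)^{1/r}$. The letters
$c$ and $C$ stand for positive absolute constants, which may change from one
occurrence to the next and which we do not compute.

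Suppose that keys $x_1,\ldots,x_m$ are inserted, $m \geq 2$, and that $k_i$ of
them (with multiplicities) go to slot $i$. The {\it load factor} is $L=m/n$,
and the {\it empirical collision probability} of Goldreich and Ron \cite{GR} is
$$\hat\theta = \sum_{i=1}^n \frac{k_i(k_i-1)}{m(m-1)} .$$
For even $m$ we also consider the {\it split estimator}
$$\tilde\theta = \frac{4}{m^2}\sum_{i=1}^n k_i'\,k_i'' ,$$
where $k_i'$ and $k_i''$ count the keys in slot $i$ from the first and the
second half of the sequence. (Splitting is a familiar device \cite{KR}, and
intersections of independent random walks are used in a similar way in
\cite{BOP}.)

Keys often arrive in bursts, or overlap, or come from a random walk. We
therefore assume only that $x_1,\ldots,x_m$ is a {\it stationary Markov chain}
on $U$, with transition matrix $M$ and stationary distribution $q$. The chain
need not be reversible, and the sequence $h(x_j)$ need not be Markov.

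\bigskip

\noindent {\bf Notation} ``$\tau$'' and ``$N$'': \
Let $\Pi$ be the operator that replaces a function on $U$ by its mean under
$q$. For $d\geq1$ let $\rho_d$ be the operator norm of $M^d-\Pi$ on $L^2(q)$.
This is the largest correlation between a function of $x_j$ and a function of
$x_{j+d}$. With $\rho_0=1$, we define the {\it relaxation time} and the
{\it effective number of keys} by
$$\tau = \sum_{d\geq0}\rho_d, \qquad N = \frac{m}{\tau}.$$
We assume $\tau<\infty$, which holds for every irreducible aperiodic chain.
Independent keys have $\tau=1$ and $\rho_1=0$. In general
$\tau \leq 1/(1-\rho_1)$, the inverse of the absolute spectral gap, with
equality for reversible chains.

\bigskip

\noindent {\bf Estimation of the collision probability}

\medskip

\noindent
Goldreich and Ron \cite{GR} gave a polynomial tail bound for $\hat\theta$. It
was made exponential, for load factors above 9, by the following theorem.

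\begin{thm} \label{HBM} {\rm (Hong, Birget and Man \cite{HBM}).} \
Let the keys be independent, and let $n>24$, $0<\epsilon<\frac13$, $\delta>0$,
$s>0$ and $m=\epsilon^{-2}n^{1+\delta}$. Then
$$\PP\left\{ \Big|\frac{\hat\theta}{\theta}-1\Big| \leq
\epsilon\Big(3+\frac{6s}{n^{\delta/2}}+\frac{5s^2\epsilon}{n^\delta}\Big)
\right\} \ \geq\ 1-\frac{10}{9}\,e^{-s^2/4}.$$
\end{thm}

In particular the relative error is at most $22\epsilon$, except with
probability $\frac{10}{9}e^{-L\epsilon^2}$. Sk\'orski removed the restriction
on $L$ and raised the exponent to $c\,\epsilon^2m\|p\|$. In our notation his
result reads as follows.

\begin{thm} \label{Sk} {\rm (Sk\'orski \cite{Sk1}).} \
For independent keys and $t\geq1$, with probability at least $1-Ce^{-t}$,
$$|\hat\theta-\theta| \ \leq\ C\left(\sqrt{\frac{t\sum_i p_i^3}{m}}
+\frac{\sqrt t\,\|p\|+t\,p_*}{m}+\frac{t^2}{m^2}\right).$$
\end{thm}

More recently Sk\'orski \cite{Sk2} treated collisions of every order and proved
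minimax optimality, again for independent keys. We remove the independence
assumption. Let
$$\Delta(t) \ =\ \frac{\sqrt t\,\|p\|+t\,p_*}{N}+\frac{t^2}{N^2}.$$

\begin{thm} \label{Main} \
For every stationary Markov chain of keys, every hash function, and all
$m\geq2$, $t\geq1$, each of the following holds with probability at least
$1-3e^{-t}$:
\begin{align}
|\hat\theta-\E\hat\theta| \ &\leq\ \sigma\sqrt{\frac{8(2\tau-1)\,t}{m}}
 + C\Delta(t)+C\sqrt{\frac{\rho_1t}{N^3}}\,, \label{main1}\\
|\tilde\theta-\theta| \ &\leq\ \sigma\sqrt{\frac{8(2\tau-1)\,t}{m}}
 + C\Delta(t) \qquad (m \mbox{ even}). \label{main2}
\end{align}
Moreover, $|\E\hat\theta-\theta|\leq 2(\tau-1)/m$.
\end{thm}

\noindent In terms of the relative error we obtain:

\begin{cor} \label{Rel} \
For all $0<\epsilon\leq1$, each of the inequalities
$$\Big|\frac{\hat\theta}{\theta}-1\Big|\leq\epsilon+\frac{C(\tau-1)}{L},
\qquad\quad \Big|\frac{\tilde\theta}{\theta}-1\Big|\leq\epsilon$$
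holds with probability at least
$$1-3\exp\left(-\frac{\epsilon^2\,m\|p\|}{8(2\tau-1)(1+C\epsilon)}\right)
\ \geq\ 1-3\,e^{-c\,L\epsilon^2\sqrt n/\tau}.$$
\end{cor}

Compared with Theorem \ref{HBM}, the exponent $L\epsilon^2$ is multiplied by
$c\sqrt n/\tau$, and the keys may be dependent. The split estimator is accurate
already at load factors of order $\tau/(\epsilon^2\sqrt n)$, and computing it
requires no knowledge of $\tau$. For $\tau=1$, Theorem \ref{Main} gives back
Theorem \ref{Sk}, with the exact variance in the first term. That special case
also follows from Bernstein's inequality and \cite{GLZ}; what is new is the
case $\tau>1$.

The closest results for dependent data concern general statistics of order two.
Duchemin, De Castro and Lacour \cite{DCL} assume uniform ergodicity and an
upper bound on the transition kernel. Their constants depend on the chain, and
their bounds contain factors $\log m$. Shen, Han and Witten \cite{SHW} allow
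mixing sequences, but their bound does not benefit from small variances. Under
a spectral gap there are dimension-free bounds for the norm of a vector-valued
sum \cite{NRR}, \cite{KBVR}. In our setting these control
$\sum_i(k_i/m-p_i)^2$, which can have order $1/N$. In a sparse table $1/N$ is
much larger than $\theta$ itself, so it is essential that no such term occurs
in (\ref{main1}) or (\ref{main2}).

\bigskip

\noindent {\bf Optimality}

\medskip

\noindent
The {\it repeating source} draws a fresh key from $q$ with probability
$1/\tau$, and otherwise repeats the previous key. It has $\rho_d=(1-1/\tau)^d$,
so its relaxation time is $\tau$. Le\'on and Perron \cite{LP} used it as the
extremal chain for sums. It also shows that every term in Theorem \ref{Main}
is needed.

\begin{thm} \label{Lower} \
Consider the repeating source, with any $q$ and $h$ such that $p_*\leq\frac12$.
Let $\tau\geq2$, let $m$ be even, and let $1\leq t\leq cN$. Then each of
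\begin{align*}
|\hat\theta-\E\hat\theta| \ &\geq\
 c\,\big(\sigma\sqrt{t/N}+\Delta(t)+\sqrt{t/N^3}\,\big),\\
|\tilde\theta-\theta| \ &\geq\ c\,\big(\sigma\sqrt{t/N}+\Delta(t)\big)
\end{align*}
holds with probability at least $e^{-Ct}$, and $\E\hat\theta-\theta\geq c/N$.
Furthermore, the number $8$ in Theorem \ref{Main} cannot be lowered.
\end{thm}

\noindent In the worst case over $p$, no other estimator has an exponent of
larger order than the one in Corollary \ref{Rel}:

\begin{pro} \label{Any} \
Let $n>24$, $0<\epsilon<\frac13$ and $\tau\geq1$. For every estimator based on
$h(x_1),\ldots,h(x_m)$ there is a slot distribution $p$ such that, for the
repeating source, the relative error exceeds $\epsilon$ with probability at
least $\frac14\exp(-22\,\epsilon^2(N+1)/\sqrt n)$.
\end{pro}

\bigskip

\noindent {\bf The average search time}

\medskip

\noindent
Suppose that collisions are resolved by chaining. As in \cite{HBM}, a user is
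described by a probability vector $v$ that gives the frequency of searches in
each slot, and the user's average search time satisfies
${\rm AST}(v,x)\leq\sum_iv_ik_i$.

\begin{cor} \label{AST} \
For $0<\epsilon\leq1$, with probability at least
$1-3e^{-cL\epsilon^2\sqrt n/\tau}$, all $v$ satisfy
$${\rm AST}(v,x)\ \leq\
Ln\,\|v\|\,\|p\|\sqrt{1+\epsilon+C(\tau-1)/L}\ +1 .$$
\end{cor}

\noindent {\bf Example 1}

\smallskip

Let the keys be the successive overlapping substrings of length $w$ in a text
with independent, identically distributed letters. Then $\rho_d=0$ for
$d\geq w$. Our results apply with $\tau\leq w$, although for $w \geq 2$ we
have $\rho_1=1$.

\bigskip

\noindent {\bf Example 2}

\smallskip

To test a hash function on uniform keys, walk on an expander graph of bounded
degree with vertex set $U$. Then $\tau=O(1)$, while the mixing time has order
$\log|U|$. The split estimator has relative error at most $\epsilon$, with
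probability $1-3e^{-t}$, after $m=O(t\sqrt n/\epsilon^2)$ steps. This takes
$\log_2|U|+O(m)$ random bits, against $m\log_2|U|$ for independent keys.

\section{Proofs}

\subsection{A deviation bound for dependent keys: Proof of Theorem \ref{Main}}

Each estimator is a linear sum plus a quadratic remainder. We write the moments
of the remainder as averages, over an auxiliary gaussian vector, of moments of
linear sums. We then choose a set of good gaussian vectors and enlarge it by
the following consequence of gaussian isoperimetry. This way of bounding
gaussian polynomials is classical; see \cite{AG}.

A {\it standard complex gaussian vector} has independent coordinates, whose
real and imaginary parts are independent centered normal variables of variance
$\frac12$.

\begin{thm} \label{Borell} {\rm (Borell \cite{Bo}).} \
Let $z$ be a standard complex gaussian vector, and let
$A\subseteq\mathbb C^n$ be closed with $\PP\{z\in A\}\geq\frac12$. Then
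$\PP\{{\rm dist}(z,A)>u\}\leq e^{-u^2}$ for all $u>0$.
\end{thm}

Put $R_0={\rm Id}$ and $R_d=M^d-\Pi$ for $d\geq1$. Since $R_{d+d'}=R_dR_{d'}$
and $\rho_d\leq1$, the sequence $\rho_d$ is submultiplicative and
non-increasing. Thus $(d+1)\rho_d\leq\tau$, so
$\rho_{\lfloor2\tau\rfloor}\leq\frac12$. We record
\begin{equation} \label{rho}
\rho_{d+d'}\leq\rho_d\,\rho_{d'}, \qquad \rho_d\leq2e^{-d/(3\tau)} .
\end{equation}

A {\it block} of size $k$ is a sequence $\bj=(j_1\leq\dots\leq j_k)$ in
$\{1,\ldots,m\}$. Let $\bj!$ be the product of the factorials of the
multiplicities of its entries, and let
$\rho_\bj=\rho_{j_2-j_1}\cdots\rho_{j_k-j_{k-1}}$. Summing over $j_1$ and over
the gaps gives
\begin{equation} \label{blocks}
\sum_{\bj\ {\rm of\ size}\ k}\rho_\bj\ \leq\ m\tau^{k-1}.
\end{equation}
Below, $\E_q$ is the mean under $q$, and each operator acts on the whole product
to its right. The first lemma is a standard type of expansion; compare
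\cite{SS}, \cite{NRR}.

\begin{lem} \label{Expand} \
Let $u_1,\ldots,u_m:U\to\mathbb C$ have mean zero, and let $S=\sum_ju_j(x_j)$.
Put
$$\beta_\bj=\E_q[u_{j_1}R_{j_2-j_1}u_{j_2}\cdots R_{j_k-j_{k-1}}u_{j_k}],
\qquad W_k=\sum_{\bj\ {\rm of\ size}\ k}\frac{|\beta_\bj|}{\bj!}.$$
Then $|\E S^\nu|/\nu!$ is at most the coefficient of $s^\nu$ in
$\exp(\sum_{k\geq2}W_ks^k)$.
\end{lem}
{\bf Proof.} \ By the multinomial theorem and the Markov property,
$$\frac{\E S^\nu}{\nu!}=\sum_{\bj\ {\rm of\ size}\ \nu}\frac1{\bj!}\,
\E_q[u_{j_1}M^{j_2-j_1}u_{j_2}\cdots M^{j_\nu-j_{\nu-1}}u_{j_\nu}].$$
At every positive gap $d$, substitute $M^d=\Pi+R_d$. Each $\Pi$ cuts the mean
into a product of two means, and $\bj!$ factors at the same place. We obtain the
sum of $\prod\beta_\bj/\bj!$ over all sequences of blocks of total size $\nu$ in
which each block lies strictly to the left of the next. Blocks of size 1 have
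$\beta_\bj=0$. The blocks of such a sequence are distinct, and their set
determines the sequence. So the absolute value of the sum is at most the
coefficient of $s^\nu$ in $\prod_\bj(1+|\beta_\bj|s^{{\rm size}(\bj)}/\bj!)$.
Replacing each factor $1+y$ by $e^y$ can only increase the coefficients.
\ \ \ $\Box$

\bigskip

The expansion yields a Bernstein inequality, of the kind known from \cite{Pa},
\cite{JSF}.

\begin{lem} \label{Bern} \
Suppose in addition that the $u_j$ are real, $|u_j|\leq\kappa$ and
$\E_qu_j^2\leq\gamma^2$. Let $V=m(2\tau-1)\gamma^2$. Then for $t>0$ and
$r\geq2$,
$$\PP\{|S|>\sqrt{2Vt}+2\tau\kappa t\}\leq2e^{-t}, \qquad
\|S\|_r\leq C(\sqrt{Vr}+\tau\kappa r).$$
\end{lem}
{\bf Proof.} \ We have $|\beta_\bj|\leq\gamma^2\kappa^{k-2}\rho_\bj$. Hence
$W_2\leq\gamma^2(\frac m2+m(\tau-1))=\frac V2$. For $k\geq3$, (\ref{blocks})
gives $W_k\leq m\tau\gamma^2(\tau\kappa)^{k-2}\leq\frac V2(2\tau\kappa)^{k-2}$.
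By Lemma \ref{Expand},
$$\log\E e^{sS}\leq\frac{Vs^2}{2(1-2\tau\kappa|s|)}
\qquad\mbox{when } 2\tau\kappa|s|<1 .$$
Chernoff's method gives the tail bound (\cite{BLM}, Section 2.4), and
integrating the tail gives the moment bound. \ \ \ $\Box$

\bigskip

We turn to quadratic expressions. Let $f=(f_1,\ldots,f_n):U\to\mathbb R^n$
satisfy $\E_qf=0$ and $\|f(x)\|\leq1$ for all $x$. Let
$\Sigma=\E_q[ff^{\sf T}]$, let $a$ be its largest eigenvalue, and let
$b=\|\Sigma\|=(\sum_{i,i'}\Sigma_{ii'}^2)^{1/2}$. To a block of size $k\geq2$
we attach the array
$$T_\bj(i_1,\ldots,i_k)=
\E_q[f_{i_1}R_{j_2-j_1}f_{i_2}\cdots R_{j_k-j_{k-1}}f_{i_k}],$$
and we write $T_\bj[z_1,\ldots,z_k]$ for the corresponding multilinear form on
$\mathbb C^n$. A {\it contraction} of $T_\bj$ is obtained by choosing disjoint
pairs of index positions (possibly none), equating the two indices in each
pair, and summing over them. The dot product $z\cdot y=\sum_iz_iy_i$ involves
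no conjugation.

\begin{lem} \label{Tensor} \
{\rm (a)} \ $|T_\bj[z_1,\ldots,z_k]|\leq\rho_\bj\,a\,\|z_1\|\cdots\|z_k\|$.

\noindent {\rm (b)} \ $\|T_\bj\|\leq\rho_\bj\,b$.

\noindent {\rm (c)} \ Every contraction of $T_\bj$ has euclidean norm at most
$\rho_\bj$.
\end{lem}
{\bf Proof.} \ Write $A_\alpha=R_{j_{\alpha+1}-j_\alpha}$. The product of the
operator norms of $A_1,\ldots,A_{k-1}$ is $\rho_\bj$.

(a) Use $\|z\cdot f\|_{L^2}\leq\sqrt a\,\|z\|$ for the first and last factors,
and $|z\cdot f|\leq\|z\|$ for the others.

(b) An orthogonal change of coordinates preserves $\|T_\bj\|$, so we may take
$\Sigma$ diagonal, with entries $\mu_i$. After discarding the coordinates with
$\mu_i=0$ we have $f_i=\sqrt{\mu_i}\,\phi_i$, with $\phi_i$ orthonormal in
$L^2(q)$. Let
$$\Omega_{il}=\sum_{i_2,\ldots,i_{k-1}}
\big(\E_q[\phi_iA_1f_{i_2}A_2\cdots f_{i_{k-1}}A_{k-1}\phi_l]\big)^2 .$$
Every function $u$ satisfies $\sum_i\|f_iu\|_{L^2}^2\leq\|u\|_{L^2}^2$.
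Bessel's inequality, followed by $k-2$ uses of this fact, gives
$\sum_i\Omega_{il}\leq\rho_\bj^2$ for each $l$. The same argument with the
adjoint operators gives $\sum_l\Omega_{il}\leq\rho_\bj^2$ for each $i$. Hence
$$\|T_\bj\|^2=\sum_{i,l}\mu_i\mu_l\Omega_{il}
\leq\sum_{i,l}\frac{\mu_i^2+\mu_l^2}{2}\,\Omega_{il}\leq\rho_\bj^2b^2 .$$

(c) Evaluate the contraction from right to left, starting with the constant
function 1. At each stage we hold a family of functions $(u_\omega)$, where
$\omega$ lists the indices already met and not yet summed. We measure the family
by $(\sum_\omega\|u_\omega\|_{L^2}^2)^{1/2}$. At an unpaired position, or at
the right member of a pair, $(u_\omega)$ becomes $(f_iu_\omega)_{\omega,i}$. At
the left member of a pair, $(u_{\omega,i})$ becomes
$(\sum_if_iu_{\omega,i})_\omega$. Neither step increases the norm, because
$\sum_if_i^2\leq1$ pointwise (use Cauchy-Schwarz for the second step). Applying
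$A_\alpha$ costs at most its operator norm, and the final $\E_q$ does not
increase the norm. \ \ \ $\Box$

\bigskip

The next lemma is the main step.

\begin{lem} \label{Key} \
Let $I,J\subseteq\{1,\ldots,m\}$ be disjoint, and put
$$Z_{I,J}=\sum_{j\in I,\ l\in J}f(x_j)\cdot f(x_l),\qquad
B=\sum_{j\in I,\ l\in J}\rho_{|j-l|}.$$
Then for every even $r\geq2$,
$$\|Z_{I,J}\|_r\ \leq\
C\,(\sqrt r\,m\tau b+r\,m\tau a+r^2\tau^2+B).$$
\end{lem}
{\bf Proof.} \ We may assume $b>0$, since otherwise $f=0$.

\smallskip

\noindent {\bf (1) Linearization.} \ For $z\in\mathbb C^n$ let $z^{(j)}$ be $z$
if $j\in I$, the conjugate $\bar z$ if $j\in J$, and 0 otherwise. Let
$S(z)=\sum_jz^{(j)}\cdot f(x_j)$. Take $z$ standard complex gaussian and
independent of the keys. For real vectors $Y,Y'$ we have
$\E_z\exp(s\,z\cdot Y+s\,\bar z\cdot Y')=\exp(s^2\,Y\cdot Y')$. Comparing
coefficients of $s^{2r}$ and averaging over the keys, we get
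\begin{equation} \label{lin}
\frac{\E Z_{I,J}^r}{r!}=\E_z\,\frac{\E_xS(z)^{2r}}{(2r)!}.
\end{equation}
For fixed $z$ we will apply Lemma \ref{Expand} with $u_j=z^{(j)}\cdot f$. Then
$\beta_\bj=T_\bj[z^{(j_1)},\ldots,z^{(j_k)}]$. Only blocks with entries in
$I\cup J$ and of size $2\leq k\leq2r$ matter, and we consider no others.

Call a block {\it mixed} if it meets both $I$ and $J$. A mixed block has two
consecutive entries, one in $I$ and one in $J$. Summing over their position in
the block, over their values, and over the other gaps gives
\begin{equation} \label{mixed}
\sum_{\bj\ {\rm mixed,\ of\ size}\ k}\rho_\bj\ \leq\ (k-1)B\tau^{k-2}.
\end{equation}

\noindent {\bf (2) A set of good vectors.} \ Let $Q\subseteq\{1,\ldots,k\}$
have $l\geq1$ elements. For $y\in\mathbb C^n$, insert $y^{(j_\alpha)}$ into
argument $\alpha$ of $T_\bj$ for each $\alpha\in Q$. Let $H_{\bj,Q}(y)$ be the
euclidean norm of the resulting array, which has $k-l$ indices. We claim that
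for standard complex gaussian $y$,
\begin{equation} \label{wick}
\E H_{\bj,Q}(y)^2\ \leq\
\begin{cases}
l!\,\rho_\bj^2\,b^2 & \mbox{if $l=1$ or $\bj$ is not mixed,}\\
l!\,\rho_\bj^2 & \mbox{in all cases.}
\end{cases}
\end{equation}
Indeed, $H_{\bj,Q}^2$ is a sum of products of two entries of $T_\bj$, $l$
coordinates of $y$, and $l$ coordinates of $\bar y$. By Wick's formula its mean
is a sum over the $l!$ matchings of the factors $y$ with the factors $\bar y$,
in which matched indices are equated. Each matching contributes the inner
product of two contractions of $T_\bj$, up to a reordering of indices. This is
at most $\rho_\bj^2$ by Lemma \ref{Tensor}(c). If $l=1$ or $\bj$ is not mixed,
then all factors $y$ belong to one copy of $T_\bj$ and all factors $\bar y$ to
the other. No pair is contracted inside a copy, so Lemma \ref{Tensor}(b)
applies. This proves (\ref{wick}).

Now define
$$G_k(y)=\sum_{\bj\ {\rm of\ size}\ k}\ \sum_{Q\neq\emptyset}
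(2r)^{-|Q|/2}H_{\bj,Q}(y).$$
The numbers $l!/(2r)^l$ do not increase for $1\leq l\leq2r$. So they are at most
$1/r$, and for $l\geq2$ they are at most $1/r^2$. By (\ref{blocks}),
(\ref{mixed}) and (\ref{wick}),
$$\E G_k\ \leq\ 2^k\Big(\frac{m\tau^{k-1}b}{\sqrt r}
+\frac{(k-1)B\tau^{k-2}}{r}\Big)\ \leq\ 4^k\tau^{k-2}G,
\qquad G:=\frac{m\tau b}{\sqrt r}+\frac Br .$$
By Markov's inequality the closed set
$$A=\{y\in\mathbb C^n\ :\ G_k(y)\leq8^k\tau^{k-2}G\ \mbox{ for }
2\leq k\leq2r\}$$
has probability at least $1-\sum_{k\geq2}2^{-k}=\frac12$.

\smallskip

\noindent {\bf (3) Enlarging the set.} \ For $z\in\mathbb C^n$ let
$D=\max\{{\rm dist}(z,A),\sqrt{2r}\}$, and write $z=y+w$ with $y\in A$ and
$\|w\|\leq D$. Then $z^{(j)}=y^{(j)}+w^{(j)}$. Expand $\beta_\bj$ according to
the set $Q$ of arguments that receive $y$. The term $Q=\emptyset$ is at most
$\rho_\bj aD^k$ in absolute value, by Lemma \ref{Tensor}(a). By Cauchy-Schwarz,
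any other term is at most
$$H_{\bj,Q}(y)\,D^{k-|Q|}\ \leq\ D^k(2r)^{-|Q|/2}H_{\bj,Q}(y).$$
Therefore, for $2\leq k\leq2r$,
$$W_k\ \leq\ D^k\big(m\tau^{k-1}a+G_k(y)\big)\ \leq\
(8D)^k\tau^{k-2}(m\tau a+G)\ \leq\ r\,(8DK)^k,$$
where $K^2=\tau^2+(m\tau a+G)/r$. The series $\exp(\sum_{k=2}^{2r}W_ks^k)$ has
non-negative coefficients, and at $s=1/(16DK)$ its value is at most $e^{r/2}$.
So Lemma \ref{Expand} gives
$$\frac{|\E_xS(z)^{2r}|}{(2r)!}\ \leq\ e^{r/2}(16DK)^{2r}.$$
By Theorem \ref{Borell}, $\E_zD^{2r}\leq r!+(2r)^r\leq(3r)^r$. Substituting in
(\ref{lin}) we find $\|Z_{I,J}\|_r\leq Cr^2K^2$, which is the assertion.
\ \ \ $\Box$

\bigskip

From now on, with $e_1,\ldots,e_n$ the standard basis of $\mathbb R^n$, we take
$$f(x)=\frac{e_{h(x)}-p}{\sqrt2},\qquad g(x)=p_{h(x)}-\theta .$$
Both have mean zero. Also $\|f\|\leq1$, $|g|\leq p_*$ and $\E_qg^2=\sigma^2$.
The matrix $2\Sigma={\rm diag}(p)-pp^{\sf T}$ lies between 0 and
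${\rm diag}(p)$ in the semidefinite order, so $a\leq p_*$ and $b\leq\|p\|$.
Lemma \ref{Key} thus gives
\begin{equation} \label{keyhash}
\|Z_{I,J}\|_r\leq C\,(m^2\Delta(r)+B).
\end{equation}
Expanding the dot product yields Hoeffding's decomposition
\begin{equation} \label{hoeff}
{\bf 1}(h(x)=h(x'))=\theta+g(x)+g(x')+2f(x)\cdot f(x').
\end{equation}

\begin{lem} \label{Full} \
Let $F=\sum_{j<l}f(x_j)\cdot f(x_l)$. For every even $r\geq2$,
$$\|F-\E F\|_r\ \leq\ C\big(m^2\Delta(r)+\sqrt{\rho_1rm\tau^3}\,\big).$$
\end{lem}
{\bf Proof.} \ If $N<1$ then $|F|\leq m^2\leq\tau^2$, and there is nothing to
prove. Let $N\geq1$, and put
$$N_1=\max\{1,\rho_1N\}\leq N,\qquad \ell=\lceil3\tau\log(eN_1)\rceil .$$
Then $\tau\leq\ell\leq C\tau N_1^{1/6}$, and $\rho_\ell\leq1/N_1$ by
(\ref{rho}). Cut $\{1,\ldots,m\}$ into consecutive cells of length $\ell$; the
last one may be shorter. A pair $j<l$ is {\it near} if its members lie in equal
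or adjacent cells, and {\it far} otherwise. Accordingly
$F=F_{\rm far}+F_{\rm near}$.

\smallskip

\noindent {\bf (Far pairs)} \ We use a variant of decoupling by random subsets.
Take independent fair signs $\xi_1,\xi_2,\ldots$ \ Put cell number $\alpha$ into
$I$ if $\xi_\alpha=\xi_{\alpha+1}=1$, and into $J$ if
$\xi_\alpha=\xi_{\alpha+1}=-1$. A near pair never has one member in $I$ and the
other in $J$, while a far pair does so with probability $\frac18$. Hence
$F_{\rm far}=8\,\E_\xi Z_{I,J}$. For every choice of signs,
$$B\ \leq\ m\sum_{d>\ell}\rho_d\ \leq\ m\tau\rho_1\rho_\ell\ \leq\ \tau^2 .$$
By (\ref{keyhash}) and the triangle inequality,
$\|F_{\rm far}-\E F_{\rm far}\|_r\leq2\|F_{\rm far}\|_r\leq Cm^2\Delta(r)$.

\smallskip

\noindent {\bf (Near pairs)} \ For $1\leq d<\min\{2\ell,m\}$ let $F_d$ be the
sum over the near pairs of the form $(j,j+d)$. The tuples
$(x_j,\ldots,x_{j+d})$ form a stationary Markov chain. By the Markov property,
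functions of two tuples that are $d'>d$ steps apart have correlation at most
$\rho_{d'-d}$. So this chain has relaxation time at most $\tau+d$. Each term
of $F_d$ is a function of one tuple, is bounded by 1, and has second moment
\begin{align*}
\sum_{i,i'}\E\big[(f_if_{i'})(x_j)\,(f_if_{i'})(x_{j+d})\big]
\ &\leq\ \sum_{i,i'}\big(\Sigma_{ii'}^2+\rho_d\,\E_q[f_i^2f_{i'}^2]\big)\\
&\leq\ \|p\|^2+\rho_d .
\end{align*}
Lemma \ref{Bern}, applied to the chain of tuples, gives
$$\|F_d-\E F_d\|_r\leq
C\Big(\sqrt{rm(\tau+d)}\,\big(\|p\|+\sqrt{\rho_d}\,\big)+r(\tau+d)\Big).$$
By (\ref{rho}) we have $\rho_d\leq2\rho_1e^{-(d-1)/(3\tau)}$, so
$\sum_{d\geq1}\sqrt{(\tau+d)\rho_d}\leq C\sqrt{\rho_1\tau^3}$. Summing over $d$,
$$\|F_{\rm near}-\E F_{\rm near}\|_r\leq
C\big(\sqrt{rm\ell^3}\,\|p\|+\sqrt{\rho_1rm\tau^3}+r\ell^2\big).$$
Since $\ell^3\leq C\tau^3N=Cm\tau^2$, the first term is at most
$Cm^2\Delta(r)$. For the last one, note that
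$rN_1^{1/3}=(r^2)^{1/3}(\sqrt{rN_1})^{2/3}\leq r^2+\sqrt{rN_1}$. Hence
$$r\ell^2\ \leq\ C\tau^2\big(r^2+\sqrt{rN_1}\,\big)\ \leq\
C\big(r^2\tau^2+\sqrt{\rho_1rm\tau^3}\,\big). \qquad \Box$$

\bigskip

\noindent {\bf Proof of Theorem \ref{Main}.} \
Let $\Lambda=\frac2m\sum_jg(x_j)$, and let $I,J$ be the two halves of
$\{1,\ldots,m\}$. By (\ref{hoeff}),
$$\hat\theta=\theta+\Lambda+\frac{4F}{m(m-1)},\qquad
\tilde\theta=\theta+\Lambda+\frac{8Z_{I,J}}{m^2}.$$
For the two halves, $B\leq\sum_{d,d'\geq0}\rho_{d+d'}\leq\tau^2$. So Lemma
\ref{Full} and (\ref{keyhash}) give, for even $r \geq 2$,
\begin{equation} \label{rem}
\begin{split}
\|\hat\theta-\E\hat\theta-\Lambda\|_r\ &\leq\
 C\big(\Delta(r)+\sqrt{\rho_1r/N^3}\,\big),\\
\|\tilde\theta-\theta-\Lambda\|_r\ &\leq\ C\Delta(r).
\end{split}
\end{equation}
Let $r$ be the least even integer $\geq t$, so that $r\leq3t$. By Markov's
inequality, each remainder exceeds $e$ times its bound in (\ref{rem}) with
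probability at most $e^{-t}$. By Lemma \ref{Bern}, except with probability
$2e^{-t}$,
$$|\Lambda|\leq\sigma\sqrt{8(2\tau-1)t/m}+4p_*t/N .$$
This proves (\ref{main1}) and (\ref{main2}). Finally,
$|\E f(x_j)\cdot f(x_{j+d})|\leq\rho_d\,{\rm tr}\,\Sigma\leq\rho_d/2$. Thus
$|\E F|\leq(m-1)(\tau-1)/2$, which gives the bound on $\E\hat\theta-\theta$.
\ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Corollary \ref{Rel}.} \
Since $\rho_1\leq\min\{1,\tau-1\}$ we have $\rho_1\tau\leq2(\tau-1)$, and so
$$\sqrt{\rho_1t/N^3}\ \leq\ \rho_1/N+t/N^2\ \leq\ 2(\tau-1)/m+\Delta(t).$$
Hence $|\hat\theta-\theta|$ obeys the bound (\ref{main2}) with an additional
term $C(\tau-1)/m$. As $m\theta\geq L$, it remains to bound the right side of
(\ref{main2}) by $\epsilon\theta$.

For $0<\eta\leq1$ take $t=\eta^2m\|p\|/(8(2\tau-1))$. We may assume $t\geq1$,
since otherwise $1-3e^{-t}<0$. We have $\sigma^2\leq p_*\theta\leq\|p\|^3$ and
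$t/(N\|p\|)\leq\eta^2/8$. So the right side of (\ref{main2}) is at most
$\theta(\eta+C_1\eta^2)$, with $C_1$ absolute. Choose
$\eta=\epsilon/(1+C_1\epsilon)$. Then $\eta+C_1\eta^2\leq\epsilon$ and
$\eta^2\geq\epsilon^2/(1+C\epsilon)$. The last inequality of the corollary
follows from $m\|p\|\geq L\sqrt n$. \ \ \ $\Box$

\subsection{Lower bounds: Proofs of Theorem \ref{Lower} and
Proposition \ref{Any}}

\begin{lem} \label{Sum} \
Let $\eta_1,\ldots,\eta_\nu$ be independent, bounded and centered, each with
variance at least $\gamma^2$. For even $r$ with $2\leq r\leq\nu$ we have
$\|\sum_\alpha\eta_\alpha\|_r\geq c\gamma\sqrt{r\nu}$.
\end{lem}
{\bf Proof.} \ Let $\eta'_\alpha$ be independent copies. All terms in the
expansion of $\E(\sum(\eta_\alpha-\eta'_\alpha))^r$ are non-negative. Those in
which $r/2$ indices occur twice each add up to at least
$$\binom{\nu}{r/2}\frac{r!}{2^{r/2}}(2\gamma^2)^{r/2}\ \geq\
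\Big(\frac{2\nu}{r}\Big)^{r/2}\Big(\frac{r\gamma}{e}\Big)^r .$$
Now use $\|\sum(\eta_\alpha-\eta'_\alpha)\|_r\leq2\|\sum\eta_\alpha\|_r$.
\ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{Lower}.} \
At each position toss an independent coin that shows heads with probability
$1/\tau$. A {\it run} starts at position 1 and at every head, and the runs
receive independent keys from $q$. This generates the repeating source. Let
$w=\lceil\tau\rceil\leq\frac32\tau$. The probability $(1-1/\tau)^w$ that $w$
given coins all show tails lies in $[\frac18,\frac12]$.

In each half of the sequence choose $\lfloor m/(10w)\rfloor$ disjoint windows,
each made of five consecutive parts of length $w$. A window is {\it good} if
parts 1 and 5 each contain a head and parts 2 and 4 contain none. Windows are
good independently, with probability at least $1/256$. Let
$\nu=\lceil N/10^4\rceil$, and let $\cal G$ be the event that each half has at
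least $\nu$ good windows. Let $r$ be the least even integer $\geq t$. If the
constant in the hypothesis $1\leq t\leq cN$ is small enough, then $r\leq\nu$
and $2rw\leq m$, and Chebyshev's inequality gives $\PP({\cal G})\geq\frac12$.

Let $\Theta$ be either estimator, and let $X=\Theta-\E\Theta$. We can write
$\Theta=\sum_{j<l}\omega_{jl}{\bf 1}(h(x_j)=h(x_l))$, with non-negative weights
of sum 1. All pairs with $j\leq m/2<l$ have the same weight
$\omega\geq2/m^2$. The conditional mean of $\Theta$ given the coins is
$$\Phi=\theta+(1-\theta)\sum_{j<l\ {\rm in\ the\ same\ run}}\omega_{jl}.$$
Here $1-\theta\geq\frac12$, and $\|\Phi-\E\Phi\|_r\leq\|X\|_r$. We bound
$\|X\|_r$ from below by each term in turn.

\smallskip

\noindent {\bf (1) The term $r^2/N^2$.} \ Let $\Phi'$ be obtained by tossing the
$2rw$ central coins again. With probability at least $\frac12\,8^{-2r}$, all
the old central coins show tails and there is a new head among positions
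$\frac m2+1,\ldots,\frac m2+w$. In that case the new runs refine the old ones.
They also separate at least $r(r-1)w^2$ pairs of weight $\omega$ that were in
one run, so $\Phi-\Phi'\geq r^2/(2N^2)$. Thus
$2\|X\|_r\geq\|\Phi-\Phi'\|_r\geq cr^2/N^2$.

\smallskip

\noindent {\bf (2) The term $\sqrt{r/N^3}$, for $\Theta=\hat\theta$.} \
Goodness does not depend on the middle parts. Condition on all coins outside
the middle parts of the good windows. Because of the heads in parts 1 and 5,
$\Phi$ is now a constant plus a sum of independent terms, one for each good
window. Such a term takes its largest value when the middle part has no head.
Otherwise parts 2 and 4 are separated, and the term is smaller by at least
$w^2/m^2$. So its variance is at least $N^{-4}/16$. Applying Lemma \ref{Sum} on
$\cal G$ gives $\|X\|_r\geq c\sqrt{rN}/N^2$.

\smallskip

\noindent {\bf (3) The term $(\sqrt r\|p\|+rp_*)/N$.} \ Fix an outcome of the
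coins in $\cal G$; in this step norms are conditional on it. Each good window
contains an entire run of length at least $\tau$. Select $\nu$ such runs in each
half. Let $Y$ and $Y'$ be the sums of $f(x_j)$ over the selected runs of the
first and second half. Let $\E_1,\E_2,\E_{12},\E_0$ be the conditional means
given the keys of the selected runs in the first half, the second half, both,
and neither. By (\ref{hoeff}),
$$(\E_{12}-\E_1-\E_2+\E_0)X=2\omega\,Y\cdot Y' ,$$
so $\|X\|_r\geq\|Y\cdot Y'\|_r/m^2$. Lemma \ref{Sum}, applied with $Y$ fixed,
gives
$$\|Y\cdot Y'\|_r\ \geq\
c\tau\sqrt{r\nu}\ \big\|(Y^{\sf T}\Sigma Y)^{1/2}\big\|_r .$$
The last norm is at least $(\E\,Y^{\sf T}\Sigma Y)^{1/2}\geq\tau\sqrt\nu\,b$.
If $u$ is a unit eigenvector of $\Sigma$ for the eigenvalue $a$, the same norm
is at least $\sqrt a\,\|u\cdot Y\|_r\geq c\tau\sqrt{r\nu}\,a$, again by Lemma
\ref{Sum}. Since $\Sigma_{ii}=p_i(1-p_i)/2\geq p_i/4$, we have $a\geq p_*/4$
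and $b\geq\|p\|/4$. Hence $\|X\|_r\geq c(\sqrt r\|p\|+rp_*)/N$. As
$\PP({\cal G})\geq\frac12$, this also holds without conditioning.

\smallskip

\noindent {\bf (4) The term $\sigma\sqrt{r/N}$.} \ By (\ref{rem}) and steps
(1)--(3), $\|X-\Lambda\|_r\leq C\|X\|_r$, and so $\|X\|_r\geq c\|\Lambda\|_r$.
Fix the coins in $\cal G$ once more. Then $\E_1\Lambda$ is a sum of $\nu$
independent centered terms, each of variance at least $\sigma^2/N^2$. Lemma
\ref{Sum} gives $\|\Lambda\|_r\geq c\sigma\sqrt{r/N}$.

\smallskip

Let $X'$ be $\hat\theta-\E\hat\theta$ or $\tilde\theta-\theta$, and let
$\Gamma(t)$ be the corresponding expression in parentheses in the theorem. We
have shown $\|X'\|_r\geq\frac12\|X\|_r\geq c\,\Gamma(r)$. By (\ref{rem}) and
Lemma \ref{Bern}, $\|X'\|_{2r}\leq C\,\Gamma(r)$. The Paley-Zygmund inequality
now yields
$$\PP\Big\{|X'|\geq\frac12\|X'\|_r\Big\}\ \geq\
(1-2^{-r})^2\Big(\frac{\|X'\|_r}{\|X'\|_{2r}}\Big)^{2r}\ \geq\ e^{-Ct}.$$
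For the bias, keeping only the terms with $d\leq w$,
$$\E\hat\theta-\theta=\frac{2(1-\theta)}{m(m-1)}\sum_{d=1}^{m-1}(m-d)
\Big(1-\frac1\tau\Big)^d\ \geq\ \frac1{16N}.$$

Finally, fix $\tau$ and $p$ with $\sigma>0$, and let $m\to\infty$. By
(\ref{rem}) and the central limit theorem for finite Markov chains,
$\sqrt m\,X'$ tends to a centered normal law of variance $4(2\tau-1)\sigma^2$.
If Theorem \ref{Main} held with $\kappa$ in place of 8, a standard normal
variable $\zeta$ would satisfy $\PP\{|\zeta|>\sqrt{\kappa t}/2\}\leq3e^{-t}$
for all $t\geq1$. Letting $t\to\infty$ forces $\kappa\geq8$. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Proposition \ref{Any}.} \
We perturb one heavy slot, as is done for independent keys in \cite{AOST},
\cite{Sk2}. Let $p^{(\alpha)}$ give mass $(1+\alpha\sqrt{n-1})/n$ to slot 1 and
spread the rest evenly. Its collision probability is $(1+\alpha^2)/n$. The
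values for $\alpha=1+4\epsilon$ and $\alpha=1$ have ratio at least
$1+4\epsilon>\frac{1+\epsilon}{1-\epsilon}$, so an estimate with relative error
at most $\epsilon$ distinguishes the two.

The Kullback-Leibler divergence of $p^{(1+4\epsilon)}$ from $p^{(1)}$ is at most
the chi-square divergence. Since $\sqrt{n-1}/n\leq p_1^{(1)}\leq0.24$, the
latter is
$$\frac{16\epsilon^2(n-1)/n^2}{p^{(1)}_1(1-p^{(1)}_1)}\ \leq\
\frac{22\epsilon^2}{\sqrt n}.$$
Revealing the coins can only increase the divergence between the two observed
sequences, and the expected number of runs is at most $N+1$. So that divergence
is at most $\kappa=22\epsilon^2(N+1)/\sqrt n$. By the Bretagnolle-Huber
inequality (\cite{Ts}, Theorem 2.2), every test errs with probability at least
$\frac14e^{-\kappa}$ under one of the two laws. \ \ \ $\Box$

\subsection{Average search time}

\noindent {\bf Proof of Corollary \ref{AST}.} \
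We argue as in \cite{HBM}. Every integer $k\geq0$ satisfies
$k\leq1+\sqrt{k(k-1)}$. By Cauchy-Schwarz, for all $v$,
$$\sum_iv_ik_i\ \leq\ 1+\|v\|\Big(\sum_ik_i(k_i-1)\Big)^{1/2}\ \leq\
1+m\,\|v\|\,\|p\|\sqrt{\hat\theta/\theta}.$$
Now apply Corollary \ref{Rel}. \ \ \ $\Box$

\bigskip

\noindent {\bf Remark.} \ The earlier proofs use independence through
Talagrand's inequality \cite{HBM}, negative dependence of the slot counts
\cite{Sk1}, or self-bounding functions \cite{Sk2}. One might try to restore
independence by keeping only every $d$-th key. But on a graph of bounded degree,
$x_{j+d}$ takes only $e^{O(d)}$ values once $x_j$ is known, so this requires $d$
of order at least $\log|U|$. Our proof avoids that loss because it applies
isoperimetry to the auxiliary gaussian vector, whose law is a product measure
whatever the dependence among the keys.

\end{document}
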